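# THREE-POINT AND NON-DISCRETE EXTREMAL LAWS FOR MOMENTS OF ORDER 2 < t < 3 OF RANDOM BILINEAR FORMS

Claude

*Autonomous unpublished manuscript*

**Running head:** Extremal laws for random bilinear forms

**Abstract.** For $3\le t<4$, three-point laws are known to minimize the $t$th absolute moments of ordinary and decoupled bilinear forms in independent symmetric random variables with prescribed second and $t$th moments. We show that both statements fail for every $2<t<3$, and that the two forms then behave differently. Let the prescribed moments be the same for all variables, let $p$ be the mass of the three-point law away from zero, and let $n\ge3$ be the size of the form. If $np$ is below a constant depending only on $t$, the three-point law remains the only minimizer for the ordinary form. The order of this restriction is best possible. Under the same restriction, no discrete law is a minimizer for the decoupled form in identically distributed variables. We find the latter minimum to second order as $np\to0$, and exactly for $n=2$, $p\le 2^{-1/2}$.

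**1. Introduction.** Exact forms of the inequality of Rosenthal (1970) for sums of independent symmetric random variables (r.v.'s) were obtained by Utev (1985), Figiel et al. (1997) and Ibragimov and Sharakhmetov (1997). For centered r.v.'s see Pinelis (2015) and the preprint arXiv:2612.42521, which completes the upper bound for all exponents above two. Mixtures and log-concave r.v.'s were treated by Chasapis et al. (2023), and sums of multilinear forms by de la Peña et al. (2003).

Ibragimov, Sharakhmetov and Cecen (2001) studied the ordinary and decoupled forms

$$Q_n=\sum_{1\le i<j\le n}X_iX_j,\qquad R_n=\sum_{1\le i\ne j\le n}X_iY_j$$

in independent symmetric r.v.'s with prescribed second and $t$th absolute moments. They found the suprema of $E|Q_n|^t$ and $E|R_n|^t$ for all $t>2$, and the infima for $t\ge3$. Their relations (4) and (5) say the following.

**Theorem 1.** If $3\le t<4$, then $E|Q_n|^t$ and $E|R_n|^t$ are smallest when each r.v. has the symmetric law on a set $\{-h,0,h\}$ determined by its two prescribed moments.

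To our knowledge, the infima in the remaining range $2<t<3$ have not been studied. This paper examines how far Theorem 1 extends to that range. The one-variable inequality behind Theorem 1 is false there. We show that its conclusion nevertheless survives for the ordinary form when the r.v.'s share their prescribed moments and are sufficiently heavy-tailed. For the decoupled form in such r.v.'s with a common distribution, neither the three-point law nor any other discrete law is extremal.

Two earlier ideas enter the proofs. The first is the Lagrange multiplier rule for extremal problems in identically distributed r.v.'s. It was developed by Mattner (1993), starting from a problem of Plackett (1947) whose solution is a continuous law.

The second comes from Frank (2022). He showed that for $2<t<3$ the energy $\iint(|x-y|^t/t-|x-y|^2/2)\,d\mu\,d\mu$ is minimized by a beta law. Lemma 4 below adapts his argument to our constraints, and the case $n=2$ follows quickly from it. The main new steps are the three-variable inequality of Lemma 3, the bound of Lemma 6, and the arguments of Section 4 for arbitrary $n$.

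**2. Main results.** From now on $2<t<3$ and $r=t-2$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $t$.

For $0<p<1$, let $M(p)$ be the class of symmetric r.v.'s, or their laws, with $EX^2=E|X|^t=p$. This is only a normalization: if $EX^2=a^2$ and $E|X|^t=b>a^t>0$, then

$$(a^2/b)^{1/r}X\in M(p),\qquad p=(a^t/b)^{2/r}.$$

The three-point law in $M(p)$ is $U(p)=(1-p)\delta_0+\frac p2(\delta_{-1}+\delta_1)$.

**Theorem 2.** There is $\lambda_0=\lambda_0(t)>0$ with the following property. Suppose that $n=3$ and $0<p<1$, or that $n\ge4$ and $np\le\lambda_0$. Let $X_1,\dots,X_n\in M(p)$ be independent, not necessarily identically distributed, and let $U_1,\dots,U_n$ be independent with law $U(p)$. Then

$$E\Big|\sum_{i<j}X_iX_j\Big|^t\ge E\Big|\sum_{i<j}U_iU_j\Big|^t,\tag{1}$$

with equality only if every $X_i$ has law $U(p)$.

The next theorem shows that a restriction on $p$ is needed already for $n=4$, and that its order $1/n$ cannot be improved.

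**Theorem 3.** Inequality (1) fails for some independent identically distributed (i.i.d.) r.v.'s from $M(p)$ in each of the following cases:

(a) $n=4$ and $p$ is sufficiently close to $1$;

(b) $np=m^2$, where $m\ge m_0(t)$ is an integer and $n\ge n_0(t,m)$.

We turn to the decoupled form. Let $B_n(p)$ be the infimum of $E|R_n|^t$ over i.i.d. r.v.'s $X_1,Y_1,\dots,X_n,Y_n\in M(p)$. Let $\xi$ have density proportional to $(1-x^2)^{(1-t)/2}$ on $(-1,1)$, and set

$$\rho=\left(\frac{\sqrt\pi}{2\,\Gamma(\frac{t+1}2)\,\Gamma(3-\frac t2)}\right)^{1/r},\qquad \kappa=\frac{4-t}{\rho^2},\qquad \gamma=\frac{2r}{\rho^2}.$$

We shall see that $\kappa<2$ and $\gamma<2^{t-1}-2$.

**Theorem 4.** If $\kappa p^2\le1$, in particular if $p\le2^{-1/2}$, then

$$B_2(p)=2p^2+\gamma p^4 .$$

The infimum is attained by exactly one law. This law has no atoms outside zero and is determined by $E|X|^s=p(\kappa\rho^sE|\xi|^s)^{1/2}$, $s>0$.

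**Theorem 5.** There is $\lambda_0=\lambda_0(t)>0$ such that, for $n\ge3$ and $np\le\lambda_0$,

$$B_n(p)=n(n-1)p^2\big(1+\gamma(n-2)p+O(n^2p^2)\big).\tag{2}$$

The infimum is attained, and every extremal law satisfies

$$\sum_{x\ne0}P(X=x\mid X\ne0)\le Cnp<1.\tag{3}$$

In particular, no discrete law is extremal. For extremal laws $\mu$, the measures $p^{-1}x^2\mu(dx)$ converge weakly, as $np\to0$, to the law with density proportional to $x^2(\rho^2-x^2)^{(1-t)/2}$ on $(-\rho,\rho)$.

<u>Remark.</u> The law $U(p)$ gives the expressions of Theorems 4 and 5 with $2^{t-1}-2$ in place of $\gamma$. Thus the decoupled part of Theorem 1 fails for every $n\ge2$ and every $2<t<3$. The numerical difference is small: for $t=5/2$ the two constants are about $0.828$ and $0.825$.

The assumption of a common distribution matters in (3). Without it, the infimum can be taken over finitely supported laws (Hoeffding (1955)). We do not determine the infima outside the ranges stated above.

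**3. Preliminaries.** Set

$$K(x,z)=\tfrac12\big(|x+z|^t+|x-z|^t\big)-|x|^t-|z|^t .$$

This function is of class $C^2$, symmetric, even in each variable and homogeneous of degree $t$. Subscripts $1,2$ denote its partial derivatives. We have

$$K(x,z)=\binom t2x^2z^r-x^t+\sum_{k\ge2}\binom t{2k}x^{2k}z^{t-2k},\qquad 0\le x<z,\tag{4}$$

and $\binom t{2k}<0$ for all $k\ge2$. The classical formula $|x|^t=c_*\int_0^\infty(\cos sx-1+s^2x^2/2)s^{-t-1}ds$, with $c_*>0$ (see Haagerup (1981)), gives

$$K(x,z)=c_*\int_0^\infty(1-\cos sx)(1-\cos sz)s^{-t-1}ds.\tag{5}$$

**Lemma 1.** For $x,z\ge0$,

$$xK_1-x^2K_{11}\ge tr\,x^r\min(x,z)^2.\tag{6}$$

The ratio $K(x,z)/x^2$ is nonincreasing in $x>0$. Moreover, $0\le K\le\binom t2x^2z^r$ and $0\le xK_1\le2K$.

Proof. The operator in (6) multiplies $x^s$ by $s(2-s)$. Apply it to (4), with $x$ and $z$ interchanged when $x>z$. All resulting terms are nonnegative. For $x<z$ one of them is $trx^t$, and for $x>z$ one of them is $\binom t2r(2-r)x^rz^2\ge trx^rz^2$. This proves (6).

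Hence $K$ is concave in $x^2$. Since $K(0,z)=0$, the ratio $K/x^2$ is nonincreasing, which gives $xK_1\le2K$. Its limits at $0$ and $\infty$ are $\binom t2z^r$ and $0$. Finally, $xK_1=tK-zK_2\ge rK\ge0$. ∎

Define $g$ on $[0,\infty)$ by $g(x^r)=K(x,1)/x^2$. For $z>0$ and $u\ge0$ put

$$\Delta_z(u)=\int_1^u\big(g'(vz^{-r})-g'(z^{-r})\big)dv,\qquad \omega(u)=\frac{(u-1)^2}{u+1}.$$

Thus $\Delta_z$ is the difference between $K(x,z)/x^2=z^rg(uz^{-r})$, as a function of $u=x^r$, and its tangent at $u=1$.

Let $\mathcal Lf=x^2f''-(t+1)xf'+2tf$, so that $\mathcal Lx^s=(s-2)(s-t)x^s$. Let $\ell(z)$ be the value of $\mathcal LK(\cdot,z)$ at $x=1$. Set $\theta=3(3^r-1)/(8r)$.

**Lemma 2.** (a) $|\Delta_z(u)|\le C\min(1,z^r)\,\omega(u)$ for all $z>0$ and $u\ge0$.

(b) There is a neighborhood $V$ of $1/2$ such that $\Delta_z(u)\ge c\,\omega(u)$ for $z\in V$ and $u\ge0$.

(c) $K_2(x,z)\ge\theta tr\,x^2z^{r-1}$ for $0\le x\le2z$, $z>0$, with equality for $x=2z$.

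(d) The function $\ell$ is even and continuous, $\ell(1)<0$, and $|\ell(z)|\le C(1+|z|)^{t-4}$.

Proof. By (4), $g$ is bounded, $g'(0)=-1$, and $|g'(u)|+u|g''(u)|\le C\min(1,1/u)$. For $1/2\le u\le2$, part (a) follows from Taylor's formula. For other $u$ we have $\omega(u)\ge c(1+u)$, while $|\Delta_z(u)|$ is at most both $C(1+u)$ and $Cz^r(1+u)$.

Next, $r^2x^{2+2r}g''(x^r)=\mathcal LK(x,1)$, and this equals

$$\sum_{k\ge2}(2k-2)(2k-t)\binom t{2k}x^{2k}\quad\text{for }x<1,$$

$$2(2-r)\binom t2x^r-2t+\sum_{k\ge2}2k(2k-r)\binom t{2k}x^{t-2k}\quad\text{for }x>1.$$

The first expression is negative and decreasing. Together with homogeneity, it gives (d). The second increases strictly to infinity. So for some $u_0>1$ we have $g''<0$ on $(0,u_0)$ and $g''>0$ on $(u_0,\infty)$.

Direct calculation gives

$$r2^t\big(g'(2^r)+1\big)=3+r-3(1-r)3^r>0,$$

because $(1-r)3^r\le(3/e)^r<1+r/3$. Therefore, for $w$ in a small closed neighborhood of $2^r$, we have $g'(w)>g'(0)$ and hence $w>u_0$. It follows that $g'(vw)-g'(w)$ has the sign of $v-1$ for every $v\ge0$. Its modulus is at least $c\min(1,|v-1|)$, by compactness and the positivity of $g''$ beyond $u_0$. Integration gives (b).

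By Euler's identity, $K_2(x,1)/(rx^2)=g(u)-ug'(u)$, where $u=x^r$. The right side increases up to $u_0$ and then decreases. Its value at $0$ exceeds its value at $2^r$, since $\Delta_{1/2}(0)>0$. So its minimum on $[0,2^r]$ is at $2^r$. As $K_2(2,1)=4\theta tr$, part (c) follows by homogeneity. ∎

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs. For $x,y,z\ge0$ put

$$T(x,y,z)=E|x\varepsilon_1+y\varepsilon_2+z\varepsilon_3|^t-x^t-y^t-z^t,$$

$$W(x,y)=t\max(x,y)^r\min(x,y)^2-(2-r)\min(x,y)^t,$$

and extend both functions evenly in each variable. Note that $T(1,1,1)=6r\theta$ and $W(1,1)=2r$.

As a function of $u=x^r$, the ratio $W(x,y)/x^2$ has derivative $-(2-r)$ for $x\le y$. For $x\ge y>0$ its derivative is

$$\frac{2-r}r\big(2(y/x)^t-t(y/x)^2\big),$$

which increases strictly from $-(2-r)$. So this ratio is convex in $u$. In particular, the function $\varphi$ defined by

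$$\varphi(x^r)=W(x,1)/x^2-t+(2-r)x^r$$

is convex, vanishes on $[0,1]$ and is positive on $(1,\infty)$.

For $X\in M(p)$ define a probability measure $\chi_X$ on $(0,\infty)$ by $\int f\,d\chi_X=p^{-1}EX^2f(|X|^r)$. It has mean $1$, and it equals $\delta_1$ exactly when $X$ has law $U(p)$. Hence $d(X)=\int\varphi\,d\chi_X$ is nonnegative and vanishes only for this law.

**Lemma 3.** We have

$$T(x,y,z)\ge\theta\big(W(x,y)+W(x,z)+W(y,z)\big).\tag{7}$$

Consequently, for independent $X_1,X_2,X_3\in M(p)$,

$$E|Q_3|^t-3p^2\ge\theta p^3\big(6r+d(X_1)+d(X_2)+d(X_3)\big),\tag{8}$$

with equality if all three have law $U(p)$.

Proof. Let $x\ge y\ge z\ge0$. Then $T(x,y,z)=\frac12K(y+z,x)+\frac12K(y-z,x)+K(y,z)$. By Lemma 2(c),

$$\partial T/\partial x\ge\theta tr\,x^{r-1}(y^2+z^2).$$

This lower bound is the $x$-derivative of the right side of (7). It therefore suffices to take $x=y$, and by homogeneity $x=y=1$. The difference of the two sides of (7) is then

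$$h(z)=\tfrac12K(2,z)+K(1,1)-2\theta\big(r+tz^2-(2-r)z^t\big),$$

and $h(1)=h'(1)=0$.

Lemma 2(c) gives $K_2(2,z)\ge4\theta trz^{r-1}$ for $z\ge1$, with equality at $z=1$. Hence

$$h''(1)=\tfrac12K_{22}(2,1)-2\theta tr(r-1)\ge0.$$

By (4), $h'(z)/z$ is a concave function of $z^r$ for $0<z<2$. It vanishes at $1$ and has a nonnegative derivative there. Thus $h'\le0$ on $(0,1]$, and (7) follows.

Multiplying $Q_3$ by the product of the three signs shows that

$$E|Q_3|^t-3p^2=ET(X_2X_3,X_1X_3,X_1X_2).$$

By (7) and homogeneity, this is at least $\theta pE\big(W(X_1,X_2)+W(X_2,X_3)+W(X_3,X_1)\big)$. Jensen's inequality for $\chi_{X_2}$ gives

$$EW(X_1,X_2)\ge pEW(X_1,1)=p^2(2r+d(X_1)).$$

The other two terms are treated in the same way. ∎

Let $\nu_*$ be $\kappa$ times the law of $\rho\xi$. For a finite symmetric measure $\nu$ write $\psi_\nu(s)=\int(1-\cos sx)\,\nu(dx)$.

**Lemma 4.** Let $X,X'$ be independent with law $\mu\in M(p)$, and let $\nu=\mu/p$. Then

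$$p^{-2}EK(X,X')\ge\gamma+c_*\int_0^\infty(\psi_\nu-\psi_{\nu_*})^2s^{-t-1}ds.\tag{9}$$

The equality $EK(X,X')=\gamma p^2$ holds exactly when $\mu=(1-\kappa p)\delta_0+p\nu_*$. This is a law in $M(p)$ whenever $\kappa p\le1$.

Proof. The moments of $\xi$ are

$$m_s=E|\xi|^s=\frac{\Gamma(\frac{s+1}2)\Gamma(2-\frac t2)}{\sqrt\pi\,\Gamma(2+\frac{s-t}2)}.$$

Thus $m_2=1/(4-t)$, $m_r=2m_t/(t-1)$ and $\rho^r=m_2/m_t>1$. It follows that $\kappa<2$ and $\int x^2d\nu_*=\int|x|^td\nu_*=1$.

The function $E|x-\xi|^r$ is constant on $[-1,1]$, a fact going back to Pólya and Szegő (1931). Indeed, its derivative is proportional to

$$\int_{-1}^1\operatorname{sgn}(y-x)|y-x|^{r-1}(1-y^2)^{-(1+r)/2}dy,$$

and the substitution $y=(x+w)/(1+xw)$ makes the integrand odd in $w$. For $|x|>1$ the function increases with $|x|$. Integrating twice, we obtain $E|x-\xi|^t\ge m_t(1+tx^2)$, with equality on $[-1,1]$. Therefore

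$$\int K(x,z)\,\nu_*(dz)\ge\kappa\Big(\frac t{4-t}x^2-|x|^t\Big),$$

with equality on $[-\rho,\rho]$.

Write $\langle\nu,\nu'\rangle=\iint K\,d\nu\,d\nu'$. We have shown that $\langle\nu,\nu_*\rangle\ge\gamma=\langle\nu_*,\nu_*\rangle$. Hence $\langle\nu,\nu\rangle\ge\gamma+\langle\nu-\nu_*,\nu-\nu_*\rangle$, which is (9) by (5). Finally, $\psi_\nu''$ is the Fourier transform of $x^2\nu(dx)$, so $\psi_\nu$ determines $\nu$ outside zero. ∎

Taking $\mu=U(p)$ gives $\gamma<K(1,1)=2^{t-1}-2$.

In the rest of this section $F$ is $Q_n$ or $R_n$, its variables are independent members of $M(p)$, and $\lambda=np$. For $F=Q_n$ we put $Y_j=X_j$. Fix $i$ and write

$$F=X_iL+Z,\qquad L=\sum_{j\ne i}Y_j,$$

where $(L,Z)$ is independent of $X_i$. Define a finite measure $\tau$ on $(0,\infty)$ and a $C^2$ function $H$ by

$$\tau(\cdot)=E\big[|L|^t;\ LZ\ne0,\ |Z/L|\in\cdot\,\big],\qquad H(x)=EK(xL,Z)=\int K(x,z)\,\tau(dz).$$

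Then $E|F|^t=pE|L|^t+E|Z|^t+EH(X_i)$.

Let $N$ be the number of nonzero variables of $F$ other than $X_i$. Then

$$E\big[|L|^t;\ N\ge3\big]\le C\lambda(EN)^2.\tag{10}$$

To see this, use $|L|^t\le N^2\sum_{j\ne i}|Y_j|^t$, and let $N_j$ be the same count with $Y_j$ omitted. On $\{Y_j\ne0,\ N\ge3\}$ we have $N^2\le\frac92N_j(N_j-1)$. The count $N_j$ is independent of $Y_j$, and $EN_j(N_j-1)\le(EN)^2$.

**Lemma 5.** The infimum of $E|F|^t$ is attained, with or without the requirement of a common distribution. In an extremal collection, each $X_i$ minimizes $EH(X)$ over $X\in M(p)$, the corresponding $H$ being held fixed. For any such minimizer there are $\alpha,\beta,\eta$ such that

$$D(x)=H(x)+\eta|x|^t-\beta x^2+\alpha$$

is nonnegative on $\mathbf R$. On the support of the minimizer, $D=D'=0$ and $D''\ge0$.

Proof. The class $M(p)$ is tight. Let $X^{(m)}\in M(p)$ converge in law to $X$. Then $EX^2=p$ and $E|X|^t\le p$. Choose $h\ge1$ with $h^rE|X|^t=p$. Let $X'$ equal $hX$ on an independent event of probability $h^{-2}$, and $0$ otherwise. Then $X'\in M(p)$. Lemma 1 and the uniform integrability of $(X^{(m)})^2$ give

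$$\lim_mE|yX^{(m)}+z|^t=p|y|^t+|z|^t+EK(yX,z)\ge E|yX'+z|^t .$$

By equicontinuity, the convergence is uniform on $y^2+z^2=1$. Hence

$$E|yX^{(m)}+z|^t\ge(1-o(1))E|yX'+z|^t$$

uniformly in $y,z$. Now take a minimizing sequence of collections in which every variable converges in law, and replace the variables one at a time. This produces an extremal collection.

The second assertion is immediate when the laws may differ. For a common law $\mu$, differentiate $E|F|^t$ along $(1-s)\mu+s\mu'$ at $s=0$. By symmetry, all variables give the same contribution $\int H\,d(\mu'-\mu)$.

The infimum of $EH(X)$ over symmetric $X$ with given $(EX^2,E|X|^t)$ is a finite convex function of this pair. The point $(p,p)$ is interior to its domain, so there is a supporting affine function at that point. Testing it on the r.v.'s $x\varepsilon_1$ gives $D\ge0$, while $ED(X)=0$ for the minimizer. The last assertion follows. ∎

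**Lemma 6.** Let $n\ge3$ and let $\lambda$ be sufficiently small, depending only on $t$. Then every extremal collection has an index $i$ such that

$$\sum_{k\ne i}P(X_k\ne0)\le C\lambda.\tag{11}$$

In the identically distributed case this gives $P(X_1\ne0)\le Cp$.

Proof. Fix any $i$. We first bound $\eta$. Let $E_\varepsilon$ denote expectation conditional on the moduli of all variables. The inequality $E_\varepsilon Z^4\le81(E_\varepsilon Z^2)^2$ of Bonami (1970) gives

$$E_\varepsilon Z^2|L|^r\le9\,E_\varepsilon Z^2\,(E_\varepsilon L^2)^{r/2}.$$

Here $E_\varepsilon Z^2$ is a sum of at most $n^2$ squared monomials. For each monomial, separate its variables from the others in $(E_\varepsilon L^2)^{r/2}$ by subadditivity. This yields

$$EZ^2|L|^r\le9\lambda^2(2+\lambda^{r/2}).$$

Comparison with $U(p)$ and Lemma 1 now give $EH(X_i)\le pH(1)\le Cp\lambda^2$.

On the support of $X_i$ we have $xD'-2D=0$, that is,

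$$r\eta|x|^t-2\alpha=2H(x)-xH'(x)\in[0,2H(x)].$$

Since $\alpha=D(0)\ge0$, we get $\eta\ge0$. Some point of the support has $x^2\le p$, so $2\alpha\le r\eta p^{t/2}$. Taking expectations gives $r\eta(p-p^{t/2})\le2EH(X_i)$. Thus $\eta\le C\lambda^2$.

Let $x>0$ belong to the support of $X_i$. From $x^2D''-xD'\ge0$ and (6) we obtain

$$E|L|^r\min(|L|,|Z|/x)^2\le\eta\le C\lambda^2.\tag{12}$$

We claim that for distinct $i,j,k$, conditionally on the moduli, the event

$$|L|\ge|Y_j|,\qquad|Z|\ge|Y_jX_k|\tag{13}$$

has probability at least an absolute positive constant.

For $R_n$, suppose that $Y_i,Y_j,Y_k$ and the sum of the other $Y$'s are nonnegative. Then both $L$ and the coefficient of $X_k$ in $Z$ are at least $Y_j$. So (13) holds for at least one sign of $X_k$.

For $Q_n$, write

$$L=L_0+X_j+X_k,\qquad Z=Z_0+L_0(X_j+X_k)+X_jX_k.$$

It suffices that $X_j,X_k,L_0,Z_0$ be nonnegative. Since $E_\varepsilon Z_0=0$, the inequalities of Hölder and Bonami show that $Z_0\ge0$ with conditional probability at least $1/324$. Reversing all signs preserves $Z_0$ and reverses $L_0$. The claim follows.

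Split the indices other than $i$ into sets $I$ and $J$, where $I$ consists of the $\lceil(n-1)/2\rceil$ indices with the largest $P(|X_k|\ge x)$. Then $|J|\ge n/4$. Applying (13) to the variables of largest modulus in the two sets, we see that the left side of (12) is at least

$$c\,E\max_{j\in J}|Y_j|^t\cdot P\Big(\max_{k\in I}|X_k|\ge x\Big).$$

We have $E[|Y_j|^t;|Y_j|>1/2]\ge(1-2^{-r})p$ and $P(|Y_j|>1/2)\le4p$. So the expectation is at least $|J|(1-2^{-r})p(1-4\lambda)\ge c\lambda$. The probability is at least $c\min\big(1,\sum_{k\ne i}P(|X_k|\ge x)\big)$. For small $\lambda$ we conclude that

$$\sum_{k\ne i}P(|X_k|\ge x)\le C\lambda.$$

Finally, choose $i$ for which the infimum of the positive part of the support is smallest. Take $x$ equal to this infimum if it is positive, and let $x\to0$ otherwise. ∎

For a real vector $x$, let $\mathcal E(x)$ be $E|F(\varepsilon x)|^t$ minus the sum of the $t$th powers of the moduli of the monomials of $F(x)$. Here each coordinate receives its own random sign. For a set $I$ of three variables, let $\mathcal E_I$ be the value of $\mathcal E$ when all other variables are set to zero. Evaluating at our r.v.'s, put $\mathcal T=\sum_IE\mathcal E_I$.

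**Lemma 7.** Let $\lambda\le1$.

(a) If $EN\le C\lambda$ for some choice of $i$, then $E\mathcal E\ge(1-C\lambda)\mathcal T$.

(b) If all variables are bounded by $C$ and are nonzero with probability at most $Cp$, then $E\mathcal E\le\mathcal T+O(\lambda^4)$.

Proof. Since $K\ge0$, setting a coordinate to zero cannot increase $\mathcal E$. Also, $\mathcal E=0$ when at most two coordinates are nonzero.

For (a), consider for each $I$ the event that the nonzero variables other than $X_i$ are exactly those of $I\setminus\{X_i\}$. These events are disjoint, and $\mathcal E\ge\mathcal E_I\ge0$. By independence, the integral of $\mathcal E_I$ over its event is at least $(1-EN)E\mathcal E_I$.

For (b), let $N'$ count all nonzero variables. The event $N'=3$ contributes at most $\mathcal T$. The event $N'\ge4$ contributes at most $CE[(N')^{6};N'\ge4]=O(\lambda^4)$. ∎

**4. Proofs of the theorems.**

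**Proof of Theorem 2.** The case $n=3$ is contained in (8). Let $n\ge4$, let $\lambda=np$ be small, and let $X_1,\dots,X_n$ be an extremal collection. We must show that all its laws equal $U(p)$. Below, $o(\cdot)$ refers to $\lambda\to0$, uniformly in $n$ and in the collection.

We first show that the laws are close to $U(p)$ on average. Put $\bar d=n^{-1}\sum_jd(X_j)$. By (8), Lemmas 6 and 7, and comparison with $U(p)$,

$$(1-C\lambda)\binom n3\theta p^3(6r+3\bar d)\le E\mathcal E\le\binom n36r\theta p^3+C\lambda^4.$$

Hence $\bar d\le C\lambda$.

The measure $\bar\chi=n^{-1}\sum_j\chi_{X_j}$ has mean $1$. For each $\epsilon>0$, convexity gives $\varphi(u)\ge(u-1)\varphi(1+\epsilon)/\epsilon$ for $u\ge1+\epsilon$. Therefore

$$\int|u-1|\,d\bar\chi=2\int(u-1)_+\,d\bar\chi=o(1).$$

Fix $0<\delta\le1/2$ so small that $xy/(x+y)\in V$ for all $x,y\in[1-\delta,1+\delta]$. Let $\Omega_j=\{\,||X_j|-1|>\delta\}$. The last estimate implies

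$$\sum_jE\big[X_j^2+|X_j|^t;\ \Omega_j\big]=o(\lambda).\tag{14}$$

Let $i$ satisfy (11). We claim that the corresponding measure $\tau$ satisfies

$$\tau(V)\ge c\lambda^2,\qquad\int_{V^c}\min(1,z^r)\,\tau(dz)\le C\delta^t\lambda^2+o(\lambda^2),\tag{15}$$

with $c$ and $C$ independent of $\delta$.

Put $\pi_j=P(\Omega_j^c)$, so that $\pi_j\le4p$. By (14), for small $\lambda$ at most $n/10$ indices have $E[X_j^2;\Omega_j]\ge p/2$. All other indices have $\pi_j\ge p/5$, and at least $\max(2,n/2)$ of them differ from $i$.

Suppose that, apart from $X_i$, only $X_j$ and $X_k$ are nonzero. Then $L=X_j+X_k$ and $Z=X_jX_k$. If the signs agree and $\Omega_j^c\cap\Omega_k^c$ occurs, then $|L|\ge1$ and $|Z/L|\in V$. Hence

$$\tau(V)\ge\tfrac12(1-C\lambda)\sum_{j<k,\ j,k\ne i}\pi_j\pi_k\ge c\lambda^2 .$$

For the second part of (15), the event $N\le1$ contributes nothing, and $N\ge3$ contributes $O(\lambda^3)$ by (10). Let $N=2$, with $X_j,X_k\ne0$. On $\Omega_j^c\cap\Omega_k^c$ only opposite signs contribute, and then $|L|\le2\delta$. The total contribution of these events is at most $C\delta^t\lambda^2$.

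On $\Omega_j\cup\Omega_k$ we use

$$|L|^t|Z/L|^r\le2\big(|X_j|^t|X_k|^r+|X_j|^r|X_k|^t\big).$$

Hölder's inequality, (11) and (14) give $\sum_{k\ne i}E|X_k|^r\le C\lambda$ and $\sum_{k\ne i}E[|X_k|^r;\Omega_k]=o(\lambda)$. By independence and (14), these events contribute $o(\lambda^2)$. This proves (15).

Choose first $\delta$ and then $\lambda_0$ small. Lemma 2(a), (b) and (15) give $\int\Delta_z(u)\,\tau(dz)\ge c\lambda^2\omega(u)$ for all $u\ge0$. Since $\chi_X$ has mean $1$, every $X\in M(p)$ satisfies

$$EH(X)-pH(1)=p\iint\Delta_z(u)\,\tau(dz)\,\chi_X(du)\ge cp\lambda^2\int\omega\,d\chi_X .$$

So $U(p)$ is the only minimizer of $EH(X)$, and by Lemma 5 it is the law of $X_i$.

Now $P(X_i\ne0)=p$, so (11) holds for every index, with a larger constant. After decreasing $\lambda_0$ once more, the same argument applies to all the variables. ∎

**Proof of Theorem 3.** Suppose that $U(p)$ is extremal for $Q_n$ among common laws, and apply Lemma 5. The points $0$ and $1$ lie in the support. Hence $\alpha=0$ and

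$$\mathcal LH(1)=\mathcal LD(1)=D''(1)\ge0.$$

Let $S_k=\varepsilon_1+\dots+\varepsilon_k$. Given $N=k$, the pair $(L,Z)$ is distributed as $(S_k,(S_k^2-k)/2)$. The necessary condition for extremality thus reads

$$E\ell_N\ge0,\qquad\text{where}\quad\ell_k=E\Big[|S_k|^t\,\ell\Big(\frac{S_k^2-k}{2S_k}\Big);\ S_k\ne0\Big],\tag{16}$$

and $N$ is binomial with parameters $n-1$ and $p$.

For $k=3$ the argument of $\ell$ is always $\pm1$. So $\ell_3<0$ by Lemma 2(d). This contradicts (16) when $n=4$ and $p$ is near $1$, and proves (a).

For (b) we find the asymptotic behavior of $\ell_k$. We have

$$\ell_k=2\sum_{j>0}P(S_k=j)\,j^t\,\ell(z_j),\qquad z_j=(j-\sqrt k)\,\frac{j+\sqrt k}{2j}.$$

By Stirling's formula, the numbers $k^{(1-t)/2}P(S_k=j)j^t$ are uniformly bounded. They tend to $\sqrt{2/(\pi e)}$ when $j\equiv k\pmod2$ and $j-\sqrt k$ stays bounded.

Also $|z_j|\ge|j-\sqrt k|/2$, so $|\ell(z_j)|\le C(1+|j-\sqrt k|)^{t-4}$. Because $t<3$, these bounds have uniformly small tail sums. Consequently,

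$$k^{(1-t)/2}\ell_k=c_1\Psi_k+o(1),\qquad\Psi_k=\sum_{j\in k+2\mathbf Z}\ell(j-\sqrt k),\tag{17}$$

where $c_1>0$ and the sequence $\Psi_k$ is bounded.

The function $\Psi(w)=\sum_{j\in\mathbf Z}\ell(j-w)$ is continuous and $1$-periodic, and $\Psi_k+\Psi_{k+1}=\Psi(\sqrt k)+o(1)$. Let $\Pi$ be Poisson with mean $m^2$, and let $m\to\infty$ through the integers. The total variation distance between $\Pi$ and $\Pi+1$ tends to zero. Moreover, $\sqrt\Pi-m$ converges in law to $G/2$, where $G$ is standard normal. Hence (17) gives

$$m^{1-t}E\ell_\Pi\to\tfrac12c_1E\Psi(G/2).\tag{18}$$

It remains to find the sign of this limit. By (5),

$$\ell(z)=c_*\int_0^\infty f(s)(1-\cos sz)s^{-t-1}ds,$$

$$f(s)=s^2\cos s-(t+1)s\sin s+2t(1-\cos s).$$

Since $f(s)=O(s^4)$ at zero, the function $f(s)|s|^{-t-1}$ is integrable, continuous, and zero at $s=0$. As $\ell(z)\to0$ at infinity, the Riemann–Lebesgue lemma shows that its integral vanishes. Fourier inversion now gives

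$$\hat\ell(s)=\int\ell(z)e^{-isz}dz=-\pi c_*f(s)|s|^{-t-1}.$$

The Fourier coefficients of $\Psi$ are therefore $\hat\ell(0)=0$ and $\hat\ell(2\pi j)=-\pi c_*|2\pi j|^{1-t}$ for $j\ne0$. Thus

$$E\Psi(G/2)=-\pi c_*\sum_{j\ne0}|2\pi j|^{1-t}e^{-\pi^2j^2/2}<0.$$

By (18), $E\ell_\Pi<0$ for all large $m$. Fix such an $m$ and put $p=m^2/n$. Since $|\ell_k|\le Ck^{t/2}$, we have $E\ell_N\to E\ell_\Pi$ as $n\to\infty$. So (16) fails for all large $n$. ∎

**Proof of Theorem 4.** The r.v.'s $X_1Y_2$ and $X_2Y_1$ are i.i.d. and belong to $M(p^2)$. By Lemma 4,

$$E|R_2|^t=2p^2+EK(X_1Y_2,X_2Y_1)\ge2p^2+\gamma p^4.$$

Equality holds exactly when $X_1Y_2$ has the law $(1-\kappa p^2)\delta_0+p^2\nu_*$. This condition forces $X_1$ to be bounded and to have the stated moments, which determine its law. It also excludes nonzero atoms, because $\nu_*$ has none.

To construct such a law, we use the known infinite divisibility of the logarithm of a beta variable. Gauss's integral for $\Gamma'/\Gamma$ gives

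$$\ln E|\xi|^s=\int_0^\infty(e^{-sy}-1)\frac{e^{-y}-e^{-(4-t)y}}{y(1-e^{-2y})}\,dy .$$

The fraction is the Lévy density of a subordinator, since $4-t>1$. Halving it, we obtain a symmetric r.v. $\zeta$ such that the product of two independent copies of $\zeta$ is distributed as $\xi$. Let $X$ equal $\sqrt\rho\,\zeta$ on an independent event of probability $p\sqrt\kappa$, and $0$ otherwise. Then $X\in M(p)$, and its law gives equality. ∎

**Proof of Theorem 5.** For $F=R_n$, the quantity $\mathcal E_I$ can be nonzero only if $I$ consists of two variables of one family and one of the other, with three distinct indices. For $I=\{X_j,X_k,Y_l\}$ it equals $|Y_l|^tK(X_j,X_k)$. Hence

$$\mathcal T=n(n-1)(n-2)\,p\,EK(X_1,X_2).$$

An extremal law $\mu$ exists by Lemma 5, and $q=P(X_1\ne0)\le Cp$ by Lemma 6. Apply Lemma 7(a) to $\mu$, and Lemma 7(b) to $(1-\kappa p)\delta_0+p\nu_*$. Together with Lemma 4, this gives (2) and

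$$\int_0^\infty(\psi_{\mu/p}-\psi_{\nu_*})^2s^{-t-1}ds\le C\lambda.$$

The probability measures $p^{-1}x^2\mu(dx)$ have $r$th absolute moment $1$, so they are tight. By Fatou's lemma and continuity, any weak limit $\sigma$ as $\lambda\to0$ satisfies

$$\int\frac{1-\cos sx}{x^2}\,\sigma(dx)=\psi_{\nu_*}(s)$$

for all $s$. Differentiating twice gives $\sigma(dx)=x^2\nu_*(dx)$. This proves the assertion on convergence.

It remains to prove (3). Let $\Sigma$ be the support of $|X_1|$. It contains $0$ when $\lambda$ is small. Take points $0\le a<b$ of $\Sigma$ and put $l=b-a$. For a continuous function $h$ on $[a,b]$, let $h^*$ be the affine function of $x^r$ that agrees with $h$ at $a$ and $b$. Set

$$\Lambda(h)=\frac1l\int_a^b(h-h^*)\,dx .$$

By Lemma 5, $\int_a^bD''\,dx=0$ and $(D'')^*\ge0$. So $\Lambda(D'')\le0$.

Put $h_z(x)=(x+z)^r+|x-z|^r$. Up to an affine function of $x^r$, the function $D''$ equals $\binom t2\int h_z\,\tau(dz)$. Consequently,

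$$\int\Lambda(h_z)\,\tau(dz)\le0.\tag{19}$$

We estimate the integrand in three cases.

If $z\notin(a,b)$, then $h_z$ is concave in $x^r$ on $[a,b]$, and so $\Lambda(h_z)\ge0$. For $z\ge b$ this holds because $h_z$ is decreasing and concave in $x$. For $z\le a$ it follows from

$$h_z(x)=2x^r+2\sum_{k\ge1}\binom r{2k}z^{2k}x^{r-2k},\qquad\binom r{2k}<0.$$

If $z\in(a,b)$, the oscillation of $h_z$ on $[a,b]$ is at most $2l^r$. Hence $\Lambda(h_z)\ge-2l^r$.

If $z=b$, then $h_b^*$ is a decreasing affine function of $x^r$. It is therefore convex in $x$ and lies below the ordinary chord of $h_b$. Comparing each of the concave functions $(x+b)^r$ and $(b-x)^r$ with its chord gives

$$\Lambda(h_b)\ge\Big(\frac1{1+r}-\frac12\Big)l^r.$$

This is positive because $t<3$.

These estimates and (19) yield

$$\tau(\{b\})\le C\,\tau\big((a,b)\big).$$

Let $\mathcal A$ be the set of positive atoms of $|X_1|$. For $b\in\mathcal A$ put $b^-=\sup(\Sigma\cap[0,b))$. Take $a=b^-$ if $b^-<b$, and let $a\uparrow b$ in $\Sigma$ otherwise. In both cases $\tau(\{b\})\le C\tau((b^-,b))$. The intervals $(b^-,b)$ are disjoint and do not meet $\Sigma$. Therefore

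$$\tau(\mathcal A)\le C\,\tau(\Sigma^c).\tag{20}$$

If $N\le2$ and $LZ\ne0$, the nonzero variables other than $X_i$ are some $Y_j$ and $X_k$ with $i,j,k$ distinct. In that case $|Z/L|=|X_k|\in\Sigma$ almost surely. By (10),

$$\tau(\Sigma^c)\le C\lambda n^2q^2.$$

The same configurations give

$$\tau(\mathcal A)\ge(n-1)(n-2)\,p\,(1-q)^{2n}P(|X_1|\in\mathcal A).$$

Since $q\le Cp$, inequality (20) implies $P(|X_1|\in\mathcal A)\le Cnq^2\le C\lambda q$. This is (3), once $\lambda_0$ is small enough. ∎
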